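# The information lost by the residual approach to Bayesian networks when exogenous effects are not normal

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask for which distributions of random effects exogenous variables can be regressed out of a Gaussian Bayesian network without loss of information. Kasza and Solomon recommend this residual approach when the effects may not be normal, but compare it with the fully Bayesian approach only for normal effects. We make the comparison for every non-degenerate distribution of effects with finite variance. For a given graph with at least one edge, the mean Kullback-Leibler divergence between the two posteriors tends to zero if and only if that distribution has full minimum mean-square error (MMSE) dimension. We find the positive limit for spike-and-slab effects, a formula in terms of local dimension for fractal effects, and the exact rate for smooth effects. When the graph is unknown, the divergence tends to zero if and only if the effects are normal with mean zero.

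## 1 Introduction

Score-based methods for Gaussian Bayesian networks were extended to data containing exogenous variables by Kasza, Glonek and Solomon [9]. Their Bayesian approach gives the effects of these variables a prior distribution. Their residual approach projects the effects away, which amounts to giving them a flat prior, as in Harville [7]. Kasza and Solomon [10] argued that the Kullback-Leibler divergence between the two posteriors vanishes as the sample size grows. That comparison assumes normal effects, whereas a main reason for using the residual approach is doubt about normality. The residual posterior remains valid for any distribution of effects, but how much it then discards does not seem to have been asked. We answer this question here.

For effects with a smooth positive density, the Bernstein-von Mises theorem suggests that little is lost, and approximate shift invariance of a nuisance prior is a familiar sufficient condition in such theorems [3]. We obtain a condition that is also necessary, and calculate the loss when it fails. The condition involves the MMSE dimension of Wu and Verdú [17], and related links between Fisher information and fractal dimension are due to Guionnet and Shlyakhtenko [6]. Turning to the graph, it is noted in [10], following Geiger and Heckerman [5], that score equivalence calls for normal effects. Non-normal *errors* are known to identify the graph [15, 4], as are equal error variances [12]. Our errors are normal with unrestricted variances, and only one non-normal vector is drawn for each vertex, however large the sample.

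In Section 2, the model and the two posteriors are described. The results are stated in Section 3 and illustrated in Section 4. The longer proofs are in the appendices.

## 2 Bayesian networks with exogenous variables

Let $\mathcal G$ be a directed acyclic graph on $p$ vertices, with edge set $E$ and parent sets $P_i$. The data form an $n\times p$ matrix $X$ with columns $x_i$, and the $n\times m$ matrix $Q$ records $m\ge1$ exogenous variables. As in [10],

$$x_i=x_{P_i}\gamma_i+Qb_i+\psi_i^{1/2}\epsilon_i,\qquad \epsilon_i\sim N_n(0,I),$$

$$\gamma_i\mid\psi_i\sim N(0,\tau^{-1}\psi_iI),\qquad \psi_i\sim\text{Inverse Gamma}\left(\frac{\delta+|P_i|}{2},\frac\tau2\right),$$

independently over $i$, where $\delta,\tau>0$. Write $\theta_i=(\gamma_i,\psi_i)$ and $\Theta=(\theta_1,\dots,\theta_p)$. We keep $p$ and $m$ fixed, put $\Lambda_n=(Q^TQ)^{-1}$, and assume that $n\Lambda_n$ tends to a positive definite matrix $\Lambda$.

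The residual approach uses only $y_i=P^Tx_i$, where $P$ is $n\times(n-m)$ with $P^TQ=0$ and $P^TP=I$. Put

$$A_i=\tau I+y_{P_i}^Ty_{P_i},\qquad \mu_i=A_i^{-1}y_{P_i}^Ty_i,$$

$$\nu_i=\delta+n-m+|P_i|,\qquad s_i^2=(\tau+y_i^Ty_i-\mu_i^TA_i\mu_i)/\nu_i.$$

Under the residual posterior $f_R$, the $\theta_i$ are independent and

$$\psi_i=s_i^2S_i^2,\qquad \gamma_i=\mu_i+\psi_i^{1/2}A_i^{-1/2}\zeta_i, \tag{1}$$

where $S_i>0$, $\nu_i/S_i^2\sim\chi^2_{\nu_i}$, and $\zeta_i$ is an independent standard normal vector.

### Non-normal effects

We assume that

$$b_i=\psi_i^{1/2}\xi_i,$$

where the $\xi_i$ are drawn independently of each other, of $\Theta$ and of the errors, from a distribution $g$ on $\mathbb R^m$. Our only standing assumption on $g$ is that $V=\mathbb E\,\xi_i\xi_i^T$ is finite and positive definite. The case treated in [10] is $g=N(0,V)$.

Let $f_g$ be the posterior of $\Theta$ given $X$ under this model. As in the simulations of [10], parameters and effects are drawn from their priors, and expectations refer to the resulting joint distribution. The same draws of $\Theta$ and the $\xi_i$ are used for every $n$.

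Given the parameters and effects, $X$ has mean $QM$ and independent normal rows with a common covariance matrix $\Sigma$. The columns of $M$ are the total effects $M_i=M_{P_i}\gamma_i+b_i$. With $\Sigma_{P_i}$ denoting the covariance matrix of the parents, define

$$K_i=M_{P_i}\Sigma_{P_i}^{-1}M_{P_i}^T,\qquad z_i=\Lambda_nQ^Tx_i,\qquad K_{n,i}=z_{P_i}A_i^{-1}z_{P_i}^T.$$

Both $K_i$ and $K_{n,i}$ are zero if $P_i$ is empty. Note that $K_i$ is independent of $\xi_i$.

## 3 Comparison of approaches

Write $D$ for Kullback-Leibler divergence, $\mathcal I$ for mutual information and $h$ for differential entropy. The loss incurred by the residual approach is

$$L_n=\mathbb E\,D(f_g,f_R).$$

Let $\xi\sim g$ and $e\sim N_m(0,I)$ be independent, and put

$$W_B=\xi+B^{1/2}e,\qquad H(B)=h(W_B).$$

**Lemma 3.1.** *We have $L_n=\sum_i\mathbb E\,\ell_{n,i}(K_{n,i})$, where, with $S_i$ independent of $(\xi,e)$,*

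$$\ell_{n,i}(K)=H(\Lambda_n+K)-H(\Lambda_n)+\mathcal I(S_i;S_iW_{\Lambda_n+K}). \tag{2}$$

*Equivalently,*

$$\ell_{n,i}(K)=h(S_iW_{\Lambda_n+K})-H(\Lambda_n)-m\,\mathbb E\log S_i. \tag{3}$$

*Proof.* Both posteriors factorise over the vertices. The $i$th factor of $f_R$ is the law of $\theta_i$ given $(y_i,x_{P_i})$, and that of $f_g$ conditions on $z_i$ as well. Hence $L_n=\sum_i\mathcal I(\theta_i;z_i\mid y_i,x_{P_i})$.

Now $z_i=z_{P_i}\gamma_i+\psi_i^{1/2}w_i$, where $w_i=\xi_i+\Lambda_nQ^T\epsilon_i$ is distributed as $W_{\Lambda_n}$. Since $P^TQ=0$, the vector $w_i$ is independent of $(\theta_i,y_i,x_{P_i})$. By (1),

$$U=(z_i-z_{P_i}\mu_i)/s_i=S_i\big(w_i+z_{P_i}A_i^{-1/2}\zeta_i\big). \tag{4}$$

Conditionally on $(y_i,x_{P_i})$, the information to be calculated is $\mathcal I(S_i,\zeta_i;U)$. The chain rule gives (2), and writing it as $h(U)-h(U\mid S_i,\zeta_i)$ gives (3). ∎

Define

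$$\Delta(t)=m-t^{-1}\,\mathbb E\,\big|\xi-\mathbb E(\xi\mid W_{tI})\big|^2,\qquad t>0.$$

When an effect is observed with noise of variance $t$, knowledge of $g$ removes the fraction $\Delta(t)/m$ of the mean square error. Following [17], $g$ is said to have *full MMSE dimension* if $\Delta(t)\to0$ as $t\to0$. Our main theorem shows that this is exactly what the residual approach requires.

**Theorem 3.1.** *Suppose that $\mathcal G$ has at least one edge. The following are equivalent:*

*(a) $L_n\to0$;*

*(b) the total variation distance between $f_g$ and $f_R$ tends to zero in probability;*

*(c) $g$ has full MMSE dimension.*

*Moreover, there are constants $c,C>0$ such that $L_n\ge c\,\Delta(C/n)$ for all large $n$. If $g$ has bounded support, then also $L_n\le C\,\Delta(c/n)$.*

*Proof.* This is given in Appendix B. ∎

Every $g$ with a density satisfies (c), however rough the density may be (Appendix A). So do some singular distributions (Example 3). The next theorem gives the size of the loss for two classes in which (c) can fail.

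**Theorem 3.2.** *Let $\mathcal G$ be any directed acyclic graph.*

*(a) Let $g$ be a finite mixture of distributions, each having a density on an affine subspace of $\mathbb R^m$, with point masses allowed. Let the columns of $\Pi_i$ be an orthonormal basis for the directions perpendicular to the smallest of these subspaces containing $\xi_i$. Then, with empty determinants equal to one,*

$$L_n\to\frac12\sum_{i=1}^p\mathbb E\log\frac{\det\{\Pi_i^T(\Lambda+K_i+\frac12\xi_i\xi_i^T)\Pi_i\}}{\det(\Pi_i^T\Lambda\Pi_i)}.$$

*(b) Let $m=1$, and let $\mathcal D_j(x)$ be the dyadic interval of length $2^{-j}$ containing $x$. Suppose that the local dimension $\alpha(x)=\lim_j\{-j^{-1}\log_2g(\mathcal D_j(x))\}$ exists for $g$-almost every $x$. Then*

$$\frac1{\log N}\sum_{n\le N}\frac{L_n}{n}\to\frac12\sum_{i=1}^p\mathbb E\left[\{1-\alpha(\xi_i)\}\log\left(1+\frac{K_i+\frac12\xi_i^2}{\Lambda}\right)\right],$$

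*where the sum on the left starts at any sufficiently large fixed $n$.*

*Proof.* This is given in Appendix C. ∎

We do not claim that $L_n$ itself converges in (b). For the Cantor distribution, $\Delta(t)$ is known to oscillate [17].

For smooth effects, the loss is of order $1/n$.

**Theorem 3.3.** *Let $g$ have mean zero and a density whose square root is weakly differentiable, with $\int(1+|x|^2)|\nabla\sqrt g|^2\,dx<\infty$. Let $J_0$ be its Fisher information matrix for location, and let $J_s=\mathbb E\{m+\xi^T\nabla\log g(\xi)\}^2$ be its Fisher information for scale. Then*

$$nL_n\to\frac{|E|}{2}\operatorname{tr}(VJ_0)+\frac p4J_s.$$

*Proof.* This is given in Appendix C. ∎

By the Cramér-Rao inequality, $\operatorname{tr}(VJ_0)\ge m$, with equality only for normal $g$. In terms of loss per edge, normal effects are therefore the most favourable case for the residual approach.

Finally, suppose that the graph is unknown and is drawn from a prior giving positive probability to every directed acyclic graph on $p\ge2$ vertices. Let $p_g$ and $p_R$ be the posterior distributions of $\mathcal G$, that is, the normalised Bayesian and residual scores.

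**Theorem 3.4.** *(a) We have $\mathbb E\,D(p_g,p_R)\to\mathcal I(\mathcal G;M\mid\Sigma)$. This limit is zero if and only if $g=N(0,V)$.*

*(b) Let $m=1$. The probability that $p_g$ assigns to the true directed graph tends to one in probability if and only if $g$ is singular with respect to Lebesgue measure and $g(\{0\})=0$.*

*Proof.* This is given in Appendix D. ∎

By the chain rule, the mean divergence between the joint posteriors of $(\mathcal G,\Theta)$ is $\mathbb E\,D(p_g,p_R)$ plus the prior average of $L_n$ over graphs. It therefore tends to zero exactly when $g=N(0,V)$.

## 4 Examples

In this section we take $m=1$ and $\Lambda=1$, and consider effects that are sparse, effects that have a density, and effects that are singular but of full MMSE dimension.

### 4.1 Example 1

Suppose that temperature acts directly on a gene with probability $w\in(0,1)$, so that $\xi_i\sim N(0,v)$ with probability $w$ and $\xi_i=0$ otherwise. For the graph $1\to2$, we have $K_1=0$ and $K_2=\xi_1^2$. Theorem 3.2(a) gives

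$$L_n\to\tfrac12w(1-w)\,\mathbb E\log(1+v\chi_1^2)>0.$$

To see why, suppose that temperature acts directly on the first gene only. Then $\gamma_2=M_2/M_1$, so the variation in temperature determines $\gamma_2$ to order $n^{-1/2}$. This is the same order of precision as the residuals provide, and the residual approach discards it. The limit is unbounded in $v$, so the advice in [10] that effects of large variance are safe to remove does not extend to sparse effects.

### 4.2 Example 2

For Laplace effects, $VJ_0=2$ and $J_s=1$, so $nL_n\to|E|+p/4$. Each edge costs twice as much as it does for normal effects.

For effects uniform on an interval, the density of $W_t$ has two boundary layers of width $t^{1/2}$, and its Fisher information is of order $t^{-1/2}$. By (A.2) below, $\Delta(t)$ is of order $t^{1/2}$. If the graph has an edge, Theorem 3.1 shows that $L_n$ is of exact order $n^{-1/2}$.

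### 4.3 Example 3

Let $\xi\in[0,1]$ have independent binary digits, the $j$th being one with probability $\frac12+\frac12(j+1)^{-1/2}$. Then $g$ has no atoms, and it is singular by Kakutani's theorem [8], since the squared biases are not summable. We show that it has full MMSE dimension, using the inequalities of Appendix A.

Fix a large $R$, and choose $j$ with $R\sqrt t\le2^{-j}<2R\sqrt t$. Couple each digit after the $j$th to a fair digit, obtaining $\xi'$ with $\|\xi-\xi'\|_2=o(2^{-j})$. By (A.5), replacing $\xi$ by $\xi'$ changes $H(t)$ and $H(2t)$ by $o(1)$ as $t\to0$.

The variable $\xi'$ has an independent summand uniform on $[0,2^{-j}]$. By Example 2 and scaling, its value of $\Delta(t)$ is at most $C/R$. Applying (A.1) to $\xi$ and to $\xi'$ gives

$$\tfrac14\Delta(2t)\le H(2t)-H(t)\le C/R+o(1).$$

As $R$ is arbitrary, $\Delta(t)\to0$. For these effects the residual approach asymptotically loses nothing when the graph is given. When it is not given, Theorem 3.4(b) shows that the Bayesian approach recovers the direction of every edge, while the residual score cannot separate Markov equivalent graphs.

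## 5 Conclusion

We have characterised the distributions of effects for which the residual approach is asymptotically equivalent to the fully Bayesian one. They are those of full MMSE dimension when a non-empty graph is given, and the centred normal distributions when the graph is to be learnt. The exception most likely to matter in practice is sparsity: if an exogenous variable acts directly on only some vertices, the loss does not diminish to zero with more data. Our comparison keeps $p$ and $m$ fixed and treats $g$ as known. We have not studied how much of the loss can be recovered when $g$ must be estimated.

## Appendix A

Here we collect the tools used in the proofs. Throughout, $n$ is large, and $c,C$ denote positive constants not depending on $n$. We write $\|\cdot\|$ for the $L^1$ distance between distributions and $\operatorname{Ent}$ for discrete entropy.

**Fisher information.** Let $J(U)$ be the Fisher information matrix for location of a random vector $U$, and abbreviate $J(W_B)$ to $J(B)$. Fisher information is convex and weakly lower semicontinuous in the distribution, and decreases when independent noise is added. Thus $J(B+K)\preceq J(B)\preceq B^{-1}$ for $B\succ0$ and $K\succeq0$. De Bruijn's identity, $\frac{d}{dt}H(B+tK)=\frac12\operatorname{tr}\{KJ(B+tK)\}$, gives

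$$\tfrac12\operatorname{tr}\{KJ(B+K)\}\le H(B+K)-H(B)\le\tfrac12\operatorname{tr}\{KJ(B)\}. \tag{A.1}$$

Let $W=W_B+F\zeta$, with $\zeta$ an independent standard normal vector, $K=FF^T$ and $B+K\succ0$. If $q$ is the density of $W$, Gaussian integration by parts gives $\mathbb E(\zeta\mid W)=-F^T\nabla\log q(W)$. Hence

$$\mathbb E|\mathbb E(\zeta\mid W)|^2=\operatorname{tr}\{KJ(B+K)\},\qquad \Delta(t)=\mathbb E|\mathbb E(e\mid W_{tI})|^2=t\operatorname{tr}J(tI). \tag{A.2}$$

If $g$ has full MMSE dimension, comparison with $H(cI/n)$ by (A.1) shows that

$$H(B/n)-H(B'/n)\to0\qquad\text{for all fixed }B,B'\succ0. \tag{A.3}$$

**Approximate independence.** Let $\zeta$ and $W$ be any random vectors, and let $u(\zeta)$ have mean zero and finite fourth moment. Put $d_W=\|\text{law}(\zeta\mid W)-\text{law}(\zeta)\|\le2$. The Cauchy-Schwarz inequality gives $|\mathbb E(u\mid W)|^2\le\{\mathbb E(|u|^2\mid W)+\mathbb E|u|^2\}d_W$, and a second application gives

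$$\mathbb E|\mathbb E(u\mid W)|^2\le C(\mathbb E\,d_W)^{1/2}. \tag{A.4}$$

Suppose that $g$ has a density. By continuity of translation in $L^1$, the joint density of $(e,W_B)$ converges in $L^1$ to a product as $B\to0$. So $\mathbb E|\mathbb E\{u(e)\mid W_B\}|^2\to0$ for each such $u$. Taking $u(e)=e$ shows that $g$ has full MMSE dimension, as found in [17] for $m=1$.

**Continuity of entropy.** We use the HWI inequality of Otto and Villani [11] for Lebesgue measure [16, Corollary 20.13]. For $U,U'$ with Lipschitz densities, finite second moments and finite Fisher information, it gives

$$|h(U)-h(U')|\le\max\{\operatorname{tr}J(U),\operatorname{tr}J(U')\}^{1/2}\,\|U-U'\|_2. \tag{A.5}$$

Polyanskiy and Wu [14] use couplings to compare entropies in a similar way. We apply (A.5) only to mixtures of normal distributions. In particular, $\mathbb E S_i^{-2}=1$, so convexity gives $\operatorname{tr}J(S_iW_B)\le\operatorname{tr}B^{-1}$.

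**The matrices $K_{n,i}$.** Since $z_{P_i}\to M_{P_i}$ and $A_i/n\to\Sigma_{P_i}$, we have $nK_{n,i}\to K_i$ in probability. Also

$$z_{P_i}\Sigma_{P_i}^{-1/2}=(w_1,\dots,w_p)O,\qquad M_{P_i}\Sigma_{P_i}^{-1/2}=(\xi_1,\dots,\xi_p)O,$$

where $O$ depends only on $\Theta$ and has $|P_i|$ orthonormal columns. Given $\Theta$, the matrices $y_{P_i}$ and $z_{P_i}$ are independent, and the mean of the inverse Wishart distribution gives $\mathbb E(A_i^{-1}\mid\Theta)\preceq\Sigma_{P_i}^{-1}/(n-m-|P_i|-1)$. It follows that $\mathbb E\operatorname{tr}K_i<\infty$ and $n\,\mathbb E\operatorname{tr}K_{n,i}\le C$. If $g$ has mean zero, then

$$\mathbb EK_i=|P_i|V,\qquad \mathbb EK_{n,i}\preceq\frac{|P_i|(V+\Lambda_n)}{n-m-|P_i|-1}. \tag{A.6}$$

**The last term of (2).** Drop the index $i$, and let $J_s(B)$ be the Fisher information for scale of $W_B$. We bound mutual information by a logarithmic Sobolev inequality, as in [1], after making the Wilson-Hilferty transformation $v=S^{-2/3}$. The density of $v$ is proportional to $v^{3\nu/2-1}\exp(-\nu v^3/2)$. The second derivative of its negative logarithm is at least

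$$(3\nu/2-1)(v^{-2}+2v)\ge\kappa,\qquad \kappa=9\nu/2-3.$$

Relative to such a density on an interval, divergence is at most $(2\kappa)^{-1}$ times relative Fisher information [2]. Apply this to the posterior of $v$ given $SW_B$, and average. The Fisher information about $v$ in $SW_B$ is $9J_s(B)/(4v^2)$, so, uniformly in $B$,

$$\mathcal I(S;SW_B)\le\frac{9\,\mathbb ES^{4/3}}{8\kappa}J_s(B)=\frac{1+o(1)}{4n}J_s(B). \tag{A.7}$$

## Appendix B

Here we prove Theorem 3.1. We first show that multiplication by $S_i$ in (3) can be replaced locally by additive normal noise.

Take a finite partition of $\mathbb R^m$ into cells with probabilities $\pi_k$, discarding null cells, and assign a point $a_k$ to each. Let $a(\xi)$ be the point assigned to the cell containing $\xi$, and put $\eta=\|\xi-a(\xi)\|_2$. Any finite partition can be refined to make $\eta$ arbitrarily small. Let $H_k$ be defined as $H$ is, with $g$ conditioned on cell $k$, and put

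$$\Phi_n(K)=\sum_k\pi_k\left\{H_k\left(\frac{\Lambda+K+\frac12a_ka_k^T}{n}\right)-H_k\left(\frac\Lambda n\right)\right\}.$$

For a fixed partition, (A.1) gives $0\le\Phi_n(K)\le C(1+\operatorname{tr}K)$. Dominated convergence therefore applies to $\mathbb E\,\Phi_n(K_i)$.

**Lemma B.1.** *For every such partition,*

$$\limsup_n\Big|L_n-\sum_i\mathbb E\,\Phi_n(K_i)\Big|\le p\,(\operatorname{tr}\Lambda^{-1})^{1/2}\,\eta.$$

*Proof.* If $U_n\to\xi$ in probability, the mutual information between $U_n$ and the cell of $\xi$ tends to $\operatorname{Ent}(\pi)$. Indeed, it cannot exceed this value, and mutual information is weakly lower semicontinuous. For the normal mixtures below, this means that

$$h(U_n)=h(U_n\mid\text{cell})+\operatorname{Ent}(\pi)+o(1). \tag{B.1}$$

Fix $i$, and first let $K^{(n)}\succeq0$ be deterministic with $nK^{(n)}\to K$. The variable $\sqrt{2n}(S_i-1)$ converges to $N(0,1)$ in distribution and in second moment. We may thus couple it to a standard normal $T$ with $L^2$ error $o(1)$, independently of $(\xi,e)$. Put

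$$U_n=S_iW_{\Lambda_n+K^{(n)}},\qquad U_n'=\xi+n^{-1/2}\{(\Lambda+K)^{1/2}e+a(\xi)T/\sqrt2\}.$$

Then $\sqrt n\,\|U_n-U_n'\|_2\to\eta/\sqrt2$, and both vectors have $\operatorname{tr}J\le\{1+o(1)\}\,n\operatorname{tr}\Lambda^{-1}$. By (A.5),

$$\limsup_n|h(U_n)-h(U_n')|\le(\operatorname{tr}\Lambda^{-1})^{1/2}\eta.$$

Similarly $H(\Lambda_n)-H(\Lambda/n)\to0$, and also $\mathbb E\log S_i\to0$. Substitute in (3), and apply (B.1) to $U_n'$ and $W_{\Lambda/n}$. The terms $\operatorname{Ent}(\pi)$ cancel, leaving

$$\limsup_n|\ell_{n,i}(K^{(n)})-\Phi_n(K)|\le(\operatorname{tr}\Lambda^{-1})^{1/2}\eta.$$

By passing to almost surely convergent subsequences, we deduce that the positive part of

$$|\ell_{n,i}(K_{n,i})-\Phi_n(K_i)|-(\operatorname{tr}\Lambda^{-1})^{1/2}\eta$$

tends to zero in probability. It remains to check uniform integrability. Apply (A.5) to $W_{\Lambda_n}$ and $S_i(W_{\Lambda_n}+K^{1/2}e')$, with $e'$ an independent copy of $e$. This gives $0\le\ell_{n,i}(K)\le C\{1+(n\operatorname{tr}K)^{1/2}\}$, so $\ell_{n,i}(K_{n,i})$ is bounded in $L^2$. Taking expectations and summing over $i$ proves the lemma. ∎

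**(c) implies (a).** Fix a partition and a matrix $K$, and choose $B\succeq\Lambda+K+\frac12a_ka_k^T$ for all $k$. By (B.1) and (A.3),

$$\Phi_n(K)\le\sum_k\pi_k\{H_k(B/n)-H_k(\Lambda/n)\}=H(B/n)-H(\Lambda/n)+o(1)\to0.$$

Lemma B.1 gives $L_n\to0$ on letting $\eta\to0$. This step holds for every graph.

**(a) implies (b).** This follows from Pinsker's inequality.

**The lower bound.** Choose an edge $j\to i$, and put

$$r_n=\mathbb E\operatorname{tr}\{K_{n,i}J(\Lambda_n+K_{n,i})\}.$$

By (2) and (A.1), $L_n\ge r_n/2$. The matrix $K_{n,i}$ may have rank one, while $\Delta$ involves all $m$ directions. We therefore consider the sum $\bar K_n$ of $m$ independent copies of $K_{n,i}$. Monotonicity of $J$ gives

$$m\,r_n\ge\mathbb E\operatorname{tr}\{\bar K_nJ(\Lambda_n+\bar K_n)\}.$$

For each fixed $u\ne0$, we claim that $u^TK_iu>0$ with positive probability. Otherwise

$$u^TM_j=u^TM_{P_j}\gamma_j+\psi_j^{1/2}u^T\xi_j=0\quad\text{almost surely}.$$

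Changing the sign of $\gamma_j$ preserves the joint law of $(M_{P_j},\gamma_j,\psi_j,\xi_j)$. Hence $u^T\xi_j=0$ almost surely, contradicting $V\succ0$.

Adding an independent copy of $K_i$ thus reduces any non-trivial null space with positive probability. So the limit in distribution of $n\bar K_n$ is positive definite with positive probability. For suitable $c$ and $C$, the event that $n\bar K_n\succ cI$ and $n(\Lambda_n+\bar K_n)\prec CI$ then has probability bounded away from zero. Adjusting $c$ and using (A.2), we obtain

$$r_n\ge c\,\Delta(C/n). \tag{B.2}$$

**(b) implies (c).** Condition on $(y_i,x_{P_i})$, and put $W=U/S_i$ in (4). Under $f_R$, the law of $\zeta_i$ given $S_i$ is standard normal. Under $f_g$, it is the law of $\zeta_i$ given $W$. The mean $L^1$ distance between two conditional laws is at most twice the distance between the joint laws. Hence (A.2) and (A.4) give

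$$r_n\le C\,(\mathbb E\|f_g-f_R\|)^{1/2}\to0.$$

By (B.2), $\Delta(C/n)\to0$. Since $\Delta(t)/t$ is non-increasing, $\Delta(t)\to0$ as $t\to0$.

**The upper bound.** Put $B=\Lambda_n+K_{n,i}\succeq cI/n$. By (A.1), the entropy difference in (2) has mean at most $Cn^{-1}\operatorname{tr}J(cI/n)$. The score of $W_B$ is $-B^{-1/2}\mathbb E(e\mid W_B)$. If $\xi$ is bounded, the Cauchy-Schwarz inequality therefore gives

$$J_s(B)\le C\{1+\operatorname{tr}J(B)+\operatorname{tr}B\operatorname{tr}B^{-1}\}.$$

The last term has bounded mean, and $\operatorname{tr}J(cI/n)\ge\operatorname{tr}J(cI)>0$. By (A.7), $L_n\le Cn^{-1}\operatorname{tr}J(cI/n)$, which is a constant multiple of $\Delta(c/n)$. ∎

## Appendix C

**Proof of Theorem 3.2(a).** We may take the affine subspaces to be distinct. A draw from one component almost surely avoids every other subspace that does not contain its own. We may therefore use partitions for which $g$, conditioned on each cell, has a density on a single subspace.

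Fix a cell, and let $\Pi$ span the perpendicular directions. The vector $\Pi^TW_{B/n}$ is normal with covariance $\Pi^TB\Pi/n$, and is independent of $\xi$. Given this vector, the tangential part of $W_{B/n}$ is a translate of the tangential part of $\xi$ plus independent normal noise. The covariance of that noise is $B^*/n$, where $B^*$ is a Schur complement of $B$.

The tangential part of $\xi$ has a density, so (A.3) applies to it. Consequently

$$H_k(B/n)-H_k(\Lambda/n)\to\frac12\log\frac{\det(\Pi^TB\Pi)}{\det(\Pi^T\Lambda\Pi)}.$$

Thus $\sum_i\mathbb E\,\Phi_n(K_i)$ tends to the stated expression, with $a(\xi_i)a(\xi_i)^T$ in place of $\xi_i\xi_i^T$. The function $a\mapsto\log\det\{\Pi^T(\Lambda+K+\frac12aa^T)\Pi\}$ is Lipschitz, uniformly in $K\succeq0$. Letting $\eta\to0$ in Lemma B.1 completes the proof. ∎

**Proof of Theorem 3.2(b).** We first verify, in the form needed here, the relation between entropy and dimension studied in [6]:

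$$H(t)=\tfrac12\{1-\mathbb E\,\alpha(\xi)\}\log t+o(|\log t|),\qquad t\to0. \tag{C.1}$$

Put $t=4^{-j}$ and $\xi^{(j)}=\lfloor2^j\xi\rfloor$. Given $\xi^{(j)}$, the variance of $\xi$ is at most $t$, so $\mathcal I(\xi;W_t\mid\xi^{(j)})\le\frac12\log2$. The integer $\xi^{(j)}-\lfloor2^jW_t\rfloor$ has bounded second moment, so $\operatorname{Ent}(\xi^{(j)}\mid W_t)$ is bounded. Hence

$$H(t)=\mathcal I(\xi;W_t)+h(\sqrt t\,e)=\operatorname{Ent}(\xi^{(j)})-j\log2+O(1).$$

The non-negative variable $-\log_2\{g(\mathcal D_j(\xi))/g(\mathcal D_0(\xi))\}$ exceeds $j+u$ with probability at most $2^{-u}$. After division by $j$, these variables are therefore uniformly integrable, and $0\le\alpha\le1$ almost surely. Since $\operatorname{Ent}(\xi^{(0)})<\infty$, we get $\operatorname{Ent}(\xi^{(j)})/(j\log2)\to\mathbb E\,\alpha(\xi)$. Monotonicity of $H$ now gives (C.1).

Choose cells that are unions of dyadic intervals of one fixed length. Conditioning on such a cell does not change $\alpha$, so (C.1) holds for $H_k$ with the conditional mean $\alpha_k$. By (A.1), $H_k(t)$ is Lipschitz in $\log t$. For fixed $B\ge\Lambda$, it follows that

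$$\begin{aligned}\sum_{n\le N}\frac{H_k(B/n)-H_k(\Lambda/n)}n&=\int_1^N\{H_k(B/x)-H_k(\Lambda/x)\}\frac{dx}x+O(1)\\&=\int_\Lambda^B\{H_k(u)-H_k(u/N)\}\frac{du}u+O(1)\\&=\tfrac12(1-\alpha_k)\log(B/\Lambda)\log N+o(\log N).\end{aligned}$$

Take $B=\Lambda+K_i+\frac12a_k^2$, average over $k$ and $K_i$, and apply Lemma B.1. Letting $\eta\to0$, as in part (a), gives the result. ∎

**Proof of Theorem 3.3.** Monotonicity and lower semicontinuity give $J(B)\preceq J_0$ and $J(B)\to J_0$ as $B\to0$. Apply (A.6) to the right side of (A.1), and Fatou's lemma to its left side. This yields

$$n\,\mathbb E\{H(\Lambda_n+K_{n,i})-H(\Lambda_n)\}\to\tfrac12|P_i|\operatorname{tr}(VJ_0).$$

By bounded convergence, it now suffices to show that $n\,\mathcal I(S;SW_B)$ is bounded uniformly in $B$, and tends to $J_s/4$ along every sequence $B=B_n\to0$.

Put $\sigma(x)=-m-x^T\nabla\log g(x)$. For smooth $\phi$ with compact support, integration by parts in $\xi$ and in $e$ gives

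$$\mathbb E\{W_B^T\nabla\phi(W_B)\}=\mathbb E\big[\phi(W_B)\{\sigma(\xi)+|e|^2-m\}\big].$$

The scale score of $W_B$ is thus $\mathbb E\{\sigma(\xi)+|e|^2-m\mid W_B\}$, and

$$J_s(B)^{1/2}\le J_s^{1/2}+\big\|\mathbb E(|e|^2-m\mid W_B)\big\|_2.$$

The last term is at most $\sqrt{2m}$, and tends to zero with $B$ by (A.4). With (A.7), this proves both the uniform bound and the upper limit.

For the lower limit, put $T_n=\sqrt{2n}\log S$, which converges to a standard normal $T$ in distribution and in second moment. Let $\chi$ denote clipping to $[-R,R]$. Let $\bar\chi$ and $\bar\phi$ be $\chi(T_n)$ and $\phi(SW_B)$ with their means subtracted. The variational formula for divergence gives

$$\mathcal I(S;SW_B)\ge(2n)^{-1/2}\,\mathbb E(\bar\chi\bar\phi)-\log\mathbb E'\exp\{(2n)^{-1/2}\bar\chi\bar\phi\},$$

where $\mathbb E'$ treats the two factors as independent. Uniformly in $w$,

$$\phi(Sw)=\phi(w)+(\log S)\,w^T\nabla\phi(w)+O(\log^2S).$$

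Both factors are bounded, so expansion of the two terms gives

$$\liminf_n n\,\mathcal I(S;SW_{B_n})\ge\tfrac12\mathbb E\{T\chi(T)\}\,\mathbb E\{\phi(\xi)\sigma(\xi)\}-\tfrac14\mathbb E\chi(T)^2\,\mathbb E\phi(\xi)^2.$$

Let $R\to\infty$, and then let $\phi\to\sigma$ in $L^2(g)$. The right side tends to $J_s/4$. ∎

## Appendix D

Here we prove Theorem 3.4. With $Y=P^TX$, we have $\mathbb E\,D(p_g,p_R)=\mathcal I(\mathcal G;X)-\mathcal I(\mathcal G;Y)$. The law of $Y$ depends only on $\Sigma$, and that of $X$ only on $(\Sigma,M)$. These are estimated consistently by $Y^TY/(n-m)$ and $\Lambda_nQ^TX$. The data processing inequality and lower semicontinuity therefore give

$$\mathcal I(\mathcal G;Y)\to\mathcal I(\mathcal G;\Sigma),\qquad \mathcal I(\mathcal G;X)\to\mathcal I(\mathcal G;\Sigma,M). \tag{D.1}$$

This proves the limit in (a). If $g=N(0,V)$, then given $(\mathcal G,\Theta)$ the matrix $M$ is centred normal with row covariance $V$ and column covariance $\Sigma$, so the limit is zero.

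For the converse, consider the graphs whose only edges are $1\to2$ and $2\to1$ respectively. They give mutually absolutely continuous laws for $\Sigma$, under which the correlation $\rho$ of the first two variables has a positive density on $(-1,1)$. Put $\rho'=(1-\rho^2)^{1/2}$. Under the two graphs, the pair $(M_1/\Sigma_{11}^{1/2},M_2/\Sigma_{22}^{1/2})$ equals

$$(\xi_1,\ \rho\xi_1+\rho'\xi_2)\qquad\text{and}\qquad(\rho'\xi_1+\rho\xi_2,\ \xi_2). \tag{D.2}$$

If $\mathcal I(\mathcal G;M\mid\Sigma)=0$, these have the same law for almost every $\rho$, and by continuity for every $\rho$. Thus $(\xi_1+\xi_2)/\sqrt2\sim g$, which is Pólya's characterisation of normality [13]. Indeed, it forces the mean to be zero, and iteration together with the central limit theorem gives $g=N(0,V)$.

We turn to (b). There are finitely many graphs, so by (D.1) the stated convergence holds if and only if $\mathcal G$ is almost surely a function of $(\Sigma,M)$.

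Suppose that $g(\mathcal N)=1$ for a Lebesgue null Borel set $\mathcal N$ not containing zero. For a candidate graph $\mathcal G'$ in which vertex $j$ has parent set $F$, define

$$\xi_j'=\frac{M_j-M_F\Sigma_F^{-1}\Sigma_{Fj}}{(\Sigma_{jj}-\Sigma_{jF}\Sigma_F^{-1}\Sigma_{Fj})^{1/2}}.$$

Call $\mathcal G'$ *compatible* if $\xi_j'\in\mathcal N$ for all $j$. The true graph is almost surely compatible, since for it $\xi_j'=\xi_j$.

Now let $\mathcal G'$ lack a true edge $i\to j$, and fix $\xi_1,\dots,\xi_p\in\mathcal N$. Then $\xi_j'$ is a real analytic function of $\Theta$ on a connected open set. Set every $\psi_k$ to one, the coefficient of $i\to j$ to $t$, and all other coefficients to zero. This gives $\xi_j'=(t\xi_i+\xi_j)/(1+t^2)^{1/2}$, which is not constant because $\xi_i\ne0$.

The gradient of a non-constant analytic function vanishes only on a null set, so the inverse image of $\mathcal N$ is null. As $\Theta$ has a density, $\mathcal G'$ is almost surely incompatible. The true edge set is therefore the intersection of the edge sets of all compatible graphs, and this is a function of $(\Sigma,M)$.

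Conversely, if $g(\{0\})>0$, both laws in (D.2) have an atom at the origin. If $g$ has a non-zero absolutely continuous part $g_0$, each law in (D.2) dominates a linear image of $g_0\otimes g_0$. These images converge to $g_0\otimes g_0$ in $L^1$ as $\rho\to0$. In either case, the two laws overlap for all sufficiently small $|\rho|$. Given $\Sigma$, the remaining $M_k$ are independent of the pair and have the same law under both graphs. Hence $\mathcal G$ is not almost surely a function of $(\Sigma,M)$. ∎

## References

[1] Aras, E., Lee, K.-Y., Pananjady, A. and Courtade, T. A. (2019) A family of Bayesian Cramér-Rao bounds, and inequalities for log-concave priors. In *Proceedings of the IEEE International Symposium on Information Theory*.

[2] Bobkov, S. G. and Ledoux, M. (2000) From Brunn-Minkowski to Brascamp-Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis*, **10**, 1028-1052.

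[3] Castillo, I. (2012) A semiparametric Bernstein-von Mises theorem for Gaussian process priors. *Probability Theory and Related Fields*, **152**, 53-99.

[4] Chaudhuri, A., Bhattacharya, A., Sarkar, B. and Ni, Y. (2025) Consistent DAG selection for Bayesian causal discovery under model misspecification. arXiv:2508.00993.

[5] Geiger, D. and Heckerman, D. (2002) Parameter priors for directed acyclic graphical models and the characterization of several probability distributions. *The Annals of Statistics*, **30**, 1412-1440.

[6] Guionnet, A. and Shlyakhtenko, D. (2007) On classical analogues of free entropy dimension. arXiv:math/0701465.

[7] Harville, D. A. (1974) Bayesian inference for variance components using only error contrasts. *Biometrika*, **61**, 383-385.

[8] Kakutani, S. (1948) On equivalence of infinite product measures. *Annals of Mathematics*, **49**, 214-224.

[9] Kasza, J., Glonek, G. and Solomon, P. (2010) Estimating Bayesian networks for high-dimensional data with complex mean structure and random effects. arXiv:1002.2168.

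[10] Kasza, J. and Solomon, P. (2010) A comparison of score-based methods for estimating Bayesian networks using the Kullback-Leibler divergence. arXiv:1009.1463.

[11] Otto, F. and Villani, C. (2000) Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis*, **173**, 361-400.

[12] Peters, J. and Bühlmann, P. (2014) Identifiability of Gaussian structural equation models with equal error variances. *Biometrika*, **101**, 219-228.

[13] Pólya, G. (1923) Herleitung des Gaußschen Fehlergesetzes aus einer Funktionalgleichung. *Mathematische Zeitschrift*, **18**, 96-108.

[14] Polyanskiy, Y. and Wu, Y. (2016) Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Transactions on Information Theory*, **62**, 3992-4002.

[15] Shimizu, S., Hoyer, P. O., Hyvärinen, A. and Kerminen, A. (2006) A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research*, **7**, 2003-2030.

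[16] Villani, C. (2009) *Optimal Transport: Old and New*. Springer.

[17] Wu, Y. and Verdú, S. (2011) MMSE dimension. *IEEE Transactions on Information Theory*, **57**, 4857-4879.
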